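# The exact tracking gain and the need for non-smoothness in the Liang–Yi–Hong Nash equilibrium seeking algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the aggregate tracker in the continuous-time algorithm of Liang, Yi and Hong for strictly monotone aggregative games can be weakened when the decision and multiplier dynamics are kept. We replace its sign function by any odd nondecreasing coupling $h$ that is continuous and nonzero away from the origin. The algorithm then solves all games with a given speed bound $f$ if and only if $h(0^+)\ge cf$, where $c$ is an isoperimetric constant of the network. For arbitrarily switching connected graphs on $N$ nodes, this lowers the known gain factor $N-1$ to $\sqrt{\lfloor N^2/4\rfloor/N}$, and no further. For couplings $k|s|^p\operatorname{sgn}(s)$ with $0<p\le1$, a large gain solves every game with monotonicity of order $q\ge1$ exactly when $pq\le1$. Otherwise the worst-case long-run error is of order $k^{-1/(pq-1)}$. A single smooth game defeats all Hölder continuous couplings of high gain. Our counterexamples use two-dimensional decisions and aggregates.

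## 1 Introduction

In an aggregative game, each cost depends on the other players only through an average. A player in a network has to estimate this average, usually by dynamic average consensus (Kia et al. 2019), and the estimation error feeds back into the decisions.

Liang, Yi and Hong (2017) removed this error with the sign-based tracker of Chen, Cao and Ren (2012). Their algorithm handles coupled constraints and switching graphs, and it needs only strict monotonicity. Its gain condition $\alpha>(N-1)\bar f_1$ involves a bound $\bar f_1$ on the speed of the tracked signals, but nothing about the costs. Most later designs use linear trackers. They typically assume strong monotonicity and tune their parameters to the costs (Gadjov & Pavel 2021, Bianchi & Grammatico 2021, Carnevale et al. 2024, Liu & Huang 2025). Weaker monotonicity has been treated with diminishing step sizes (Koshal, Nedić & Shanbhag 2016, Belgioioso, Nedić & Grammatico 2021), or with modified dynamics and further hypotheses (Gadjov & Pavel 2023). All these conditions are sufficient ones.

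Cut conditions for sign-based consensus are also known (Ben-Ameur, Bianchi & Jakubowicz 2016, Coraggio, DeLellis & di Bernardo 2021). They do not tell us what equilibrium seeking requires. The players slow down near an equilibrium, so one might expect any positive gain, or any steep approximation of the sign function, to work in the end.

The objective of this paper is to show that both expectations fail, and to find the exact limits. The decision and multiplier dynamics of Liang et al. (2017) are fixed throughout. Our contributions are as follows.

- We give a necessary and sufficient condition for a monotone coupling $h$ to solve all games with $\bar f_1\le f$ (Theorem 1). Only the jump $h(0^+)$ matters. If it is positive but below the threshold, a strongly monotone quadratic game has a periodic solution, however large $h$ is elsewhere.
- For power couplings, we find the exact trade-off between their exponent and the order of monotonicity, with matching error bounds at high gain (Theorem 2). One smooth game defeats all Hölder continuous couplings of high gain, including the usual boundary-layer approximations (Theorem 3).
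- For $N\ge3$, every smooth finite-dimensional tracker that acts coordinatewise and has local feedthrough is destabilized by some strongly monotone quadratic game (Theorem 4).

The mechanism behind our examples is dissipation-induced instability, which goes back to Thomson, Tait and Chetaev (see Krechetnikov & Marsden 2007). Strictly monotone games with higher-order damping were recently used to destabilize best-response dynamics (arXiv:2612.39751, Theorem 9.6). In our setting the full-information dynamics converges, and the failure is caused by the tracker. Our upper bounds build on the Lyapunov function of Liang et al. (2017).

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. $\mathcal JF$ is the Jacobian of $F$, and $col(\cdot)$ stacks vectors. For $S\subseteq\mathcal V=\{1,\dots,N\}$, $\mathbf 1_S$ is its indicator vector. The projection $\Pi$ subtracts from each of $N$ blocks their average. The rotation $R(y_1,y_2)=(-y_2,y_1)$ acts blockwise on $\mathbb R^{2N}$. Differential relations hold for almost all $t$.

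## 2 Preliminaries

This section collects the facts on projections and graphs that we need.

The projection $P_C$ onto a closed convex set $C$ is nonexpansive and satisfies
$$(x-P_C(x))^T(P_C(x)-y)\ge0,\quad\forall\,y\in C.\tag{1}$$
By Jung's theorem, a subset of $\mathbb R^n$ with diameter $D$ lies in a ball of radius $D/\sqrt2$.

**Lemma 1** (Fukushima 1992). *Let $\Theta$ be closed and convex, let $\hat F$ be $C^1$, and let $\hat H(\theta)=P_\Theta(\theta-\hat F(\theta))$. Then $V_0=(\theta-\hat H)^T\hat F-\frac12\|\theta-\hat H\|^2$ is $C^1$ and nonnegative on $\Theta$, and $\nabla V_0=\hat F+(\mathcal J\hat F^T-I)(\theta-\hat H)$.*

Let $\mathcal G=(\mathcal V,\mathcal E)$ be undirected and connected, with $N\ge2$. Let $\partial S$ be the set of edges with exactly one end in $S$. Define
$$c(\mathcal G)=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\|\Pi\mathbf 1_S\|}{|\partial S|},\qquad\|\Pi\mathbf 1_S\|=\sqrt{\frac{|S|(N-|S|)}N}.\tag{2}$$
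Then $c(\mathcal G)\le c_N\triangleq\sqrt{\lfloor N^2/4\rfloor/N}$, with equality for a path. The next inequality is a standard consequence of the co-area formula.

**Lemma 2.** *For $y\in\mathbb R^{mN}$, $\|\Pi y\|\le c(\mathcal G)\sum_{\{i,j\}\in\mathcal E}\|y_i-y_j\|_1$.*

*Proof.* For $m=1$, let $S_t=\{i:y_i>t\}$. Then $\Pi y=\int\Pi\mathbf 1_{S_t}dt$ and $\int|\partial S_t|dt=\sum_{\{i,j\}\in\mathcal E}|y_i-y_j|$. For general $m$, sum over the coordinates. $\square$

**Lemma 3.** *Let $S$ attain the maximum in (2), and let $c=c(\mathcal G)$ and $w=\Pi\mathbf 1_S/\|\Pi\mathbf 1_S\|$. There are $\chi\in(0,1)$ and edge flows $\pi_{ij}=-\pi_{ji}$ with $\sum_{j\in\mathcal N_i}\pi_{ij}=w_i/c$, such that $\pi_{ij}=1$ on edges from $S$ to its complement and $|\pi_{ij}|\le\chi$ on edges outside $\partial S$.*

*Proof.* By Gale (1957), supplies with zero sum can be routed within given edge capacities if and only if the supply of each set $T$ is at most the capacity of $\partial T$. Assign capacity $1$ to the edges of $\partial S$ and $\chi$ to the others. The supply of $S$ equals $|\partial S|$. For any other nonempty proper $T$, the vector $\Pi\mathbf 1_T$ is not a positive multiple of $w$, so
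$$w^T\mathbf 1_T/c<\|\Pi\mathbf 1_T\|/c\le|\partial T|.$$
Hence a flow exists for $\chi$ close to $1$, and it must saturate $\partial S$. $\square$

## 3 Problem Formulation

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and has the cost $\vartheta_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_i\varphi_i(x_i)\in\mathbb R^m$. Let $\Omega=\prod_i\Omega_i$ and $\mathcal X=\{x:Ax=b\}$, with $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^l$. Define
$$G_i(x_i,y)=\nabla_{x_i}\vartheta_i(x_i,y)+\tfrac1N\mathcal J\varphi_i(x_i)^T\nabla_y\vartheta_i(x_i,y)$$
and $F(x)=col(G_i(x_i,\sigma(x)))$.

**Assumption 1.** The maps $\vartheta_i$ and $\varphi_i$ are $C^2$, $\Omega$ is compact and convex, $F$ is strictly monotone on $\Omega$, and $0$ is in the relative interior of $\Omega-\mathcal X$.

This is the assumption of Liang et al. (2017), with smoothness placed on $\vartheta_i$ and $\varphi_i$ so that $G_i$ is locally Lipschitz. By their Theorems 1 and 2, the variational generalized Nash equilibrium $x^*$ exists and is unique, and for each $\gamma>0$ there is $\lambda^*$ with
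$$x^*=P_\Omega\big(x^*-F(x^*)-\tfrac\gamma NA^T\lambda^*\big),\qquad Ax^*=b.\tag{3}$$

**Assumption 2.** The graph $\mathcal G(t)$ is measurable in $t$ and takes values in a nonempty family $\mathfrak G$ of connected undirected graphs on $\mathcal V$.

Write $c(\mathfrak G)=\max_{\mathcal G\in\mathfrak G}c(\mathcal G)$. As in Liang et al. (2017), let
$$\bar f_1=\max_i\max_{\Omega_i}\|\mathcal J\varphi_i\|\cdot\operatorname{diam}\Omega,\qquad\bar f_2=\max_i\max_{\Omega_i}\|A_ix_i-b_i\|.$$

**Definition 1.** A *coupling* is an odd nondecreasing function $h:\mathbb R\to\mathbb R$ that is positive and continuous on $(0,\infty)$. It acts componentwise on vectors. Its *jump* is $h(0^+)\ge0$.

With $\gamma>0$ and $\beta>\gamma(N-1)\bar f_2$, consider
$$\begin{aligned}\dot x_i&=P_{\Omega_i}\big(x_i-G_i(x_i,\eta_i)-\tfrac\gamma NA_i^T\lambda_i\big)-x_i,\\ \dot\lambda_i&=\beta\textstyle\sum_{j\in\mathcal N_i}\operatorname{sgn}(\lambda_j-\lambda_i)+\gamma(A_ix_i-b_i),\\ \dot\zeta_i&=\textstyle\sum_{j\in\mathcal N_i}h(\eta_j-\eta_i),\qquad\eta_i=\zeta_i+\varphi_i(x_i),\end{aligned}\tag{4}$$
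started from $x_i(0)\in\Omega_i$, $\lambda_i(0)=A_ix_i(0)-b_i$ and $\zeta_i(0)=0$. The original algorithm is the case $h=\alpha\operatorname{sgn}$.

Solutions are understood in the Filippov sense. Thus each edge carries antisymmetric flows, and at a zero difference a flow may take any value in $[-h(0^+),h(0^+)]$. In the variables $(x,\lambda,\eta)$, the right-hand side is a locally Lipschitz field minus the subdifferential of a finite convex function. Solutions therefore exist, are unique, and depend continuously on the initial state.

Since $\sum_i\zeta_i=0$, the tracking error is $e\triangleq col(\eta_i-\sigma(x))=\Pi\eta$, and
$$-e^T\dot\zeta=\sum_{\{i,j\}\in\mathcal E(t)}(\eta_i-\eta_j)^Th(\eta_i-\eta_j)\ge0.\tag{5}$$
The profile $x$ stays in $\Omega$, while $e$ and $\lambda$ grow at most linearly, so solutions are defined for all $t\ge0$.

**Problem 1:** Find all couplings for which $x(t)\to x^*$ in every game with $\bar f_1\le f$, and quantify the error of continuous couplings.

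In all our counterexamples, $n_i=m=2$, $\varphi_i(x_i)=x_i$, $A_i=0$ and $b_i=0$. Then $\lambda\equiv0$, and the constraint qualification holds trivially. The upper bounds cover the full model.

## 4 Main Results

We first derive convergence estimates, then construct two families of games, and finally combine them.

### 4.1 Convergence Analysis

Let $\bar\lambda$ be the average of the $\lambda_i$. Put $\theta=col(x,\bar\lambda)$, $\theta^*=col(x^*,\lambda^*)$, $\Theta=\Omega\times\mathbb R^l$ and
$$\hat F(\theta)=col\big(F(x)+\tfrac\gamma NA^T\bar\lambda,\,-\tfrac\gamma N(Ax-b)\big).$$
With the notation of Lemma 1, let $V=V_0+\frac12\|\theta-\theta^*\|^2$, and let $v$ be the $x$-component of $\hat H-\theta$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $e$ be bounded. After a finite time, $\|\dot x-v\|\le C\|e\|$ and*
$$\dot V\le-(x-x^*)^T(F(x)-F(x^*))+C\|e\|\big(\|x-x^*\|+\|v\|+\|e\|\big),\tag{6}$$
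*where $C$ depends only on the game, $\gamma$ and the bound on $e$.*

*Proof.* By Lemma 2,
$$\tfrac d{dt}\tfrac12\|\Pi\lambda\|^2\le(\gamma\sqrt N\bar f_2-\beta/c_N)\|\Pi\lambda\|.$$
Since $c_N\sqrt N\le N/2\le N-1$, the multipliers agree after a finite time. From then on, $\dot\theta=\hat H-\theta+\Delta$, where
$$\hat H+\Delta=P_\Theta(\theta-\hat F-\hat d),\qquad\hat d=col\big(col(G_i(x_i,\eta_i))-F(x),\,0\big).$$
Here $\|\Delta\|\le\|\hat d\|\le C\|e\|$, and $\Delta$ has no $\bar\lambda$-component. Lemma 1 gives
$$\nabla V=(\hat F+\hat H-\theta)+\mathcal J\hat F^T(\theta-\hat H)+(\theta-\theta^*),$$
and hence
$$\nabla V^T(\hat H-\theta)=(\hat F+\hat H-\theta)^T(\hat H-\theta^*)-(\hat H-\theta)^T\mathcal J\hat F(\hat H-\theta)-(\theta-\theta^*)^T\hat F.$$
The first term is nonpositive by (1), and the second by monotonicity. By (3), the third is at most $-(x-x^*)^T(F(x)-F(x^*))$.

It remains to bound $\nabla V^T\Delta$. Applying (1) to the projection $\hat H+\Delta$ with $y=\hat H$ yields
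$$(\hat F+\hat H-\theta)^T\Delta\le-(\hat d+\Delta)^T\Delta\le\|\hat d\|^2/4.$$
Moreover, $\mathcal J\hat F$ is bounded on $\Theta$, $\|\hat H-\theta\|\le\|v\|+C\|x-x^*\|$, and $(\theta-\theta^*)^T\Delta\le\|x-x^*\|\|\Delta\|$. This proves (6). $\square$

**Lemma 5.** *Under Assumptions 1 and 2, let $f>0$, $\bar f_1\le f$ and $h(0^+)\ge c(\mathfrak G)f$. Then $e$ vanishes after a finite time and $x(t)\to x^*$.*

*Proof.* We may assume $D=\operatorname{diam}\Omega>0$. Note that $\|\dot x\|\le D$. By (5) and Lemma 2, whenever $e\ne0$,
$$\tfrac d{dt}\|e\|\le-f\,(1-\|\dot x\|/D)\le0.$$
Let $x^0$ be the center of a ball of radius $D/\sqrt2$ containing $\Omega$. Since $x+\dot x\in\Omega$,
$$\tfrac d{dt}\|x-x^0\|^2=\|x+\dot x-x^0\|^2-\|x-x^0\|^2-\|\dot x\|^2\le D^2/2-\|\dot x\|^2.$$
Thus $\int_0^T\|\dot x\|^2dt\le(T+1)D^2/2$, and so $\int_0^T\|\dot x\|dt\le(T+1)D/\sqrt2$. It follows that $e$ reaches zero and stays there.

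By (6), $(x-x^*)^T(F(x)-F(x^*))$ is integrable. It is uniformly continuous in $t$, so it tends to zero by Barbalat's lemma. Strict monotonicity and compactness give $x(t)\to x^*$. $\square$

### 4.2 Oscillations with a Positive Jump

We will split the players along a cut and let the two groups move against each other. This leads to the system
$$\begin{aligned}\dot\xi_1&=P_{[-\ell,a+\ell]}(-\omega\xi_2)-\xi_1,\\ \dot\xi_2&=P_{[-\ell,\ell]}(\omega y)-\xi_2,\qquad y\triangleq\xi_1-N\delta,\\ \dot\delta&=\dot\xi_1-\tilde h(\delta),\end{aligned}\tag{7}$$
where $\tilde h$ is a coupling with jump $a>0$. The box $B=[-\ell,a+\ell]\times[-\ell,\ell]$ is invariant for $\xi$. If $\xi(0)\in B$ and $\delta(0)=0$, then
$$|\dot\xi_1|\le a+2\ell,\qquad|\dot\xi_2|\le2\ell,\qquad|\dot\xi_1-\dot\delta|\le a+2\ell.\tag{8}$$
The last bound holds because $|\delta|$ decreases on the open set where $|\tilde h(\delta)|>a+2\ell$, so this set is never entered.

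**Lemma 6.** *Let $0<\ell\le a/(100N)$. For large $\omega$, system (7) has a nonconstant periodic solution with $\xi(0)=(-s,0)$ and $\delta(0)=0$, for some $s\in(0,\ell)$.*

*Proof.* Call the two projections in (7) the inputs. We first replace them by their limits as $\omega\to\infty$, which are relays driven by the signs of $\xi_2$ and $y$. Start from $(-s,0,0)$ with $0<s\le\ell$. There are four phases.

1) The inputs are $(a+\ell,-\ell)$. While the first input equals $a+\ell$, we have $\dot\xi_1=(a+\ell+s)e^{-t}$, $\delta\ge0$ and $\dot\delta\le2\ell$. Therefore
$$\dot y\ge\dot\xi_1-2N\ell\ge a/2\quad\text{for }t\le1/2.\tag{9}$$
So $y$ crosses zero at a time $t_1\le2s/a\le1/100$.

2) The inputs are $(a+\ell,\ell)$. Now $\xi_2=\ell-\ell(2e^{t_1}-1)e^{-t}$, which vanishes at $t_2=\ln(2e^{t_1}-1)\le2t_1$. By (9), $y(t_2)>0$. Thus $s'\triangleq\xi_1(t_2)$ satisfies $0<s'\le(a+2\ell)t_2\le5\ell$.

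3) The inputs are $(-\ell,\ell)$, and $\dot\xi_1=-(\ell+s')e^{t_2-t}\in[-6\ell,0)$. While $\delta>0$, we have $\dot\delta\le-a$ and $\dot y\ge Na-6\ell>0$. So $\delta$ reaches zero while $y\ge y(t_2)$, and it stays there because $6\ell<a$. Afterwards $y=\xi_1$ crosses zero with slope $-\ell$ at $t_3=t_2+\ln(1+s'/\ell)$.

4) The inputs are $(-\ell,-\ell)$, and $\xi_2$ vanishes at $t_4=t_2+\ln(1+2s'/\ell)$.

At $t_4$ the state is $(-\Phi(s),0,0)$, where $\Phi(s)=\ell s'/(\ell+2s')$. In particular, $\Phi(\ell)<\ell/2$.

Now let $s\to0$. On $[0,t_2]$ we have $\dot\xi_1=a+\ell+o(1)>a$, so $\delta>0$ almost everywhere. Since $\delta=O(s)$, it follows that $\dot\delta=\ell+o(1)$ and $\dot y=a-(N-1)\ell+o(1)$. Also $t_2/t_1\to2$. Hence
$$\lim_{s\to0}\frac{\Phi(s)}s=\frac{2(a+\ell)}{a-(N-1)\ell}-1=\frac{a+(N+1)\ell}{a-(N-1)\ell}>1.$$
Fix $s_0\in(0,\ell)$ with $\Phi(s_0)>s_0$.

Next let $\omega$ be finite. The following estimates are uniform in $s\in[s_0,\ell]$. The inputs agree with the relays outside the strips $|\xi_2|\le(a+\ell)/\omega$ and $|y|\le\ell/\omega$. On the relay solution, $\xi_2$ vanishes only at $0,t_2,t_4$, and $y$ only at $t_1,t_3$. At each of these times the other variable is bounded away from zero.

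A solution of (7) that is $O(1/\omega)$-close to the relay solution therefore crosses each strip transversally:

- Near $0$, $t_2$ and $t_4$, the second input is saturated, so $|\dot\xi_2|\ge\ell/2$.
- Near $t_1$, the first input is saturated and (9) holds.
- Near $t_3$, we have $\dot y\le-\ell/2$. Indeed, in phase 3 a nonzero $|\delta|$ decreases at rate at least $a/2$, so $\delta$ has already reached zero.

Each crossing thus takes time $O(1/\omega)$ and, by (8), moves the state by $O(1/\omega)$. Between crossings, the two systems have the same constant inputs. The difference of their $\xi$ then decays. Since $\tilde h$ is monotone, the difference of their $\delta$ grows by at most the integral of the absolute difference of their $\dot\xi_1$.

By induction over the four phases, the solution of (7) returns to $(-\Phi_\omega(s),0,0)$ with $\Phi_\omega=\Phi+O(1/\omega)$. The last crossing is transversal, so $\Phi_\omega$ is continuous. For large $\omega$ we have $\Phi_\omega(s_0)>s_0$ and $\Phi_\omega(\ell)<\ell$, and hence $\Phi_\omega$ has a fixed point. $\square$

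**Lemma 7.** *Let $\mathcal G$ be a fixed connected graph and $0<h(0^+)<c(\mathcal G)f$. There is a strongly monotone quadratic game with $\bar f_1\le f$ in which the profile $x(t)$ generated by (4) from $x(0)=0$ is periodic and nonconstant.*

*Proof.* Take $S,c,w,\chi,\pi$ from Lemma 3. Let $\tilde h(\delta)=h(\delta/\|\Pi\mathbf 1_S\|)/c$, whose jump is $a=h(0^+)/c<f$. Choose $\ell>0$ with
$$\ell\le a/(100N),\qquad\chi(a+2\ell)\le a,\qquad a+4\ell\le f.$$
Take $\omega$, $s$ and the periodic solution $(\xi,\delta)$ from Lemma 6. Define $x_i^*=w_i(s,0)$, $\Omega_i=x_i^*+w_iB$ and
$$\vartheta_i(x_i,\sigma)=\tfrac12\|z_i\|^2+\omega Nz_i^TR\sigma,\qquad z_i=x_i-x_i^*.$$
Then $G_i=z_i+\omega R(N\eta_i-z_i)$. Since $\sum_ix_i^*=0$, we get $F_i=z_i+\omega R\sum_{j\ne i}z_j$. So $\mathcal JF$ is the identity plus a skew-symmetric matrix, and $x^*$ is the equilibrium. As $\|w\|=1$, we have $\bar f_1=\operatorname{diam}B\le f$.

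We claim that $x_i=x_i^*+w_i\xi$ and $\eta_i=w_i(\delta,0)$ solve (4). At $t=0$ both vanish, so $\zeta(0)=0$. Since $x_i-G_i=x_i^*+w_i\omega(-\xi_2,y)$, the equation for $x_i$ reduces to the first two lines of (7).

For the tracker, let $u=(\dot\xi_1-\dot\delta,\dot\xi_2)$, so that $\dot\zeta_i=-w_iu$. Assign the flow $-c\pi_{ij}u$ to the term $h(\eta_j-\eta_i)$. These flows are antisymmetric and have the required sums. They are also admissible:

- If $i\in S$ and $j\notin S$, then $\eta_j-\eta_i=-(\delta/\|\Pi\mathbf 1_S\|,0)$. The first component of the flow is admissible by the last line of (7). The second has modulus at most $2c\ell\le h(0^+)$.
- On edges outside $\partial S$, we have $\eta_i=\eta_j$. By (8), both components have modulus at most $c\chi(a+2\ell)\le h(0^+)$. $\square$

### 4.3 Oscillations with a Continuous Coupling

Let $M=\sqrt2N^{3/2}$ and $\kappa=1/(16M^2)$. Fix $x^*\in\mathbb R^{2N}$ with $\sum_ix_i^*=0$ and $\|x^*\|=1/2$, and write $z=x-x^*$. Consider the game
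$$\vartheta_i(x_i,\sigma)=\int_0^{\|z_i\|}s\mu(s)\,ds+Nz_i^TR\sigma+\frac{\kappa N}2\|\sigma\|^2,\qquad\Omega_i=\{\|z_i\|\le5N\}.\tag{10}$$
Here $\mu$ is nondecreasing and positive on $(0,\infty)$, $\mu(1)\le\kappa/8$, and the integral is a $C^2$ function of $z_i$. With $g_i=\mu(\|z_i\|)z_i$,
$$G_i=g_i+R(N\eta_i-z_i)+\kappa\eta_i.$$
So $F$ is the gradient of a strictly convex function plus a skew-symmetric linear map of $z$. Assumption 1 holds, and $x^*$ is the equilibrium.

The idea is visible when $\mu$ and $\kappa$ are set to zero. While the projection is inactive, we then have
$$\tfrac d{dt}\tfrac12\big(\|\Pi z\|^2-N\|e\|^2\big)=-Ne^T\dot\zeta\ge0.$$
Whatever the tracker dissipates is fed into the oscillation of the decisions. A sliding sign coupling dissipates nothing, whereas a continuous coupling dissipates whenever it carries a flow.

**Lemma 8.** *Let $0<\rho\le1/8$, $\epsilon=\mu(N^{-1/2})/(2N^2)$ and $d=8\rho\mu(3\rho)/\kappa$. Let $h$ be a continuous coupling with*
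$$h(s)\ge4M^2s/\epsilon\quad\text{for }\epsilon\rho/(2M)\le s\le\epsilon/M,\tag{11}$$
$$h(2d)\le\rho/(8M).\tag{12}$$
*Under Assumption 2, every solution of (4) for game (10) with $\|x(0)\|<\epsilon/4$ satisfies $\|x(t)-x^*\|>\rho$ for all $t\ge0$.*

*Proof.* Write $u=\dot\zeta$. Let $s_{\max}$ be the largest modulus of a coordinate of $\eta_i-\eta_j$ over the current edges. Then $\|e\|\le Ms_{\max}$ by connectivity, $s_{\max}\le2\|e\|$ and $\|u\|\le Mh(s_{\max})$. Also $-e^Tu\ge s_{\max}h(s_{\max})$ by (5). Hence
$$-e^Tu\ge16\kappa\|e\|\|u\|,\qquad-e^Tu\ge\tfrac{\|e\|}Mh\big(\tfrac{\|e\|}M\big),\qquad\|u\|\le Mh(2\|e\|).\tag{13}$$

Put $\xi=\Pi z$, $\bar z=z-\xi$, $r=\|\xi\|$, $\nu=R\xi/r$ and $E=\sqrt{\|e\|^2+d^2}$. Define
$$W=\tfrac12(r^2-N\|e\|^2)+8\kappa E\,e^T\nu.$$
We show that the solution never leaves the region
$$\|z\|<1,\quad\|\bar z\|<r,\quad\|e\|<\epsilon r,\quad r>\rho,\quad W>\rho^2.\tag{14}$$

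Note that $d\le\rho$ and $(N+1)\epsilon\le\kappa/12$. In the closure of (14), this gives $r^2/3\le W\le2r^2/3$ and $\|g\|\le\kappa r/4$. There we also have $\|z_i\|+\|G_i\|\le2N+5\le5N$, so the projection is inactive. Since $\eta=\bar z+e$, the dynamics becomes
$$\dot{\bar z}=-((N-1)R+\kappa I)\bar z-(I-\Pi)g,\qquad\dot\xi=r\nu+\psi,\qquad\dot e=\dot\xi+u,$$
where $\psi=-(NR+\kappa I)e-\Pi g$. Thus $|\dot r|\le\|\psi\|\le\kappa r/3$.

At $t=0$ we have $e=\Pi x(0)$ and $r>1/4$, so (14) holds. At a first exit time, one of the inequalities becomes an equality. It cannot be $r=\rho$, because $\rho^2\le W\le2r^2/3$. In each of the other four cases, the derivative just before that time points into the region, which is a contradiction.

1) If $\|z\|=1$, some $\|z_i\|$ is at least $N^{-1/2}$. Hence
$$z^T\dot z=-z^Tg-\kappa\|\bar z\|^2-\xi^T(NR+\kappa I)e\le-\mu(N^{-1/2})/N+(N+1)\epsilon<0.$$

2) If $\|\bar z\|=r$, then $\frac d{dt}(\|\bar z\|-r)\le-\kappa r+\kappa r/4+\kappa r/3<0$.

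3) If $\|e\|\ge\epsilon r/2$, then (11) and (13) give $-e^Tu\ge2r\|e\|$. Hence $\frac d{dt}(\|e\|-\epsilon r)\le r+2\|\psi\|-2r<0$.

4) If $W$ is close to $\rho^2$, then $r\le2\rho$ and $\|z\|\le3\rho$. So $\|g\|\le3\rho\mu(3\rho)=3\kappa d/8$. From $\dot\xi=R(\xi-Ne)-\kappa e-\Pi g$ and (13),
$$\begin{aligned}\tfrac d{dt}\tfrac12(r^2-N\|e\|^2)&=-Ne^Tu-(\xi-Ne)^T(\kappa e+\Pi g)\\&\ge16N\kappa\|e\|\|u\|-\kappa r\|e\|-2r\|g\|\\&\ge16N\kappa\|e\|\|u\|-\tfrac74\kappa rE.\end{aligned}$$
For the cross term,
$$\dot E\,e^T\nu=\frac{r(e^T\nu)^2+(e^T\nu)\,e^T(\psi+u)}E\ge-E(\|\psi\|+\|u\|).$$
Since $\|\dot\nu\|\le2$, we also have $\frac d{dt}(e^T\nu)\ge r-\|\psi\|-\|u\|-2\|e\|$. Together these give $\frac d{dt}(E\,e^T\nu)\ge E(r/2-2\|u\|)$. Consequently,
$$\dot W\ge16N\kappa\|e\|\|u\|+\kappa E\big(\tfrac94r-16\|u\|\big).$$
If $\|e\|\le d$, then $\|u\|\le\rho/8\le r/8$ by (12) and (13). If $\|e\|>d$, then $E\le N\|e\|$. In both cases $\dot W>0$. $\square$

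### 4.4 The Exact Threshold

We can now answer the first part of Problem 1.

**Theorem 1.** *Let $N\ge2$ and $f>0$, let $h$ be a coupling, and let $\mathfrak G$ be a nonempty family of connected undirected graphs. The following statements are equivalent.*

1. *For every game satisfying Assumption 1 with $\bar f_1\le f$, of any dimensions, every $\mathcal G(t)$ satisfying Assumption 2 and every $x(0)\in\Omega$, algorithm (4) gives $x(t)\to x^*$.*
2. *$h(0^+)\ge c(\mathfrak G)f$.*

*If 2 fails, then 1 fails on a fixed graph for a smooth strongly monotone game with $n_i=m=2$. The game can be taken quadratic when $h(0^+)>0$.*

*Proof.* Lemma 5 shows that 2 implies 1. If $0<h(0^+)<c(\mathfrak G)f$, apply Lemma 7 to a graph attaining $c(\mathfrak G)$.

Let $h(0^+)=0$. For $L=f/(10N^{3/2})$ and $0<\tau\le1$, rescale game (10) to the costs $\tau L^2\vartheta_i(x_i/L,\sigma/L)$ and the sets $L\Omega_i$. Then $\bar f_1=f$. Use the variables $x/L$ and $\eta/L$ and the time $\tau t$. In region (14) the projection is still inactive, so the equations are those in Lemma 8 with the coupling $h(Ls)/(\tau L)$.

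Take $\rho=1/(8N)$. Let $\mu$ be smooth and nondecreasing, equal to some $\mu_0>0$ on $[0,3\rho]$ and to $\kappa/8$ on $[N^{-1/2},\infty)$. The game is strongly monotone, and $\epsilon$ does not depend on $\mu_0$. First choose $\tau$ so small that (11) holds. Then choose $\mu_0$ so small that (12) holds, which is possible since $h(0^+)=0$. Lemma 8 gives an open set of initial profiles from which $x(t)$ stays away from the equilibrium. $\square$

**Remark 1.** For arbitrary connected switching, the condition $\alpha>(N-1)\bar f_1$ improves to $\alpha\ge c_N\bar f_1$, where $c_N\approx\sqrt N/2$. Adding linear or other continuous monotone terms to the sign function does not lower the required $\alpha$ at all. The threshold is a worst case over all costs, and a particular game may need less.

### 4.5 The Cost of Smoothing

In Theorem 1 the game is chosen after the coupling. We now fix the game and let the gain grow. Say that a game has *order* $q\ge1$ if, for some $\mu_0>0$,
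$$(x-x^*)^T(F(x)-F(x^*))\ge\mu_0\|x-x^*\|^{1+q},\quad\forall\,x\in\Omega.$$
Strongly monotone games have order $1$.

**Theorem 2.** *Let $0<p\le1$, $q\ge1$ and $h(s)=k|s|^p\operatorname{sgn}(s)$, and let Assumptions 1 and 2 hold. The following statements hold for all sufficiently large $k$. The constants and the required size of $k$ may depend on the game, $\gamma$, $p$ and $q$, but not on $\mathcal G(t)$ or $x(0)$.*

1. *If $pq\le1$ and the game has order $q$, then $x(t)\to x^*$.*
2. *If $pq>1$ and the game has order $q$, then*
$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\|x-x^*\|^{1+q}dt\Big)^{\frac1{1+q}}\le Ck^{-\frac1{pq-1}}.$$
3. *If $pq>1$, there are a game of order $q$ and an open ball of initial profiles, depending only on $N$ and $q$, for which $\|x(t)-x^*\|\ge C'k^{-1/(pq-1)}$ for all $t\ge0$, with $C'>0$.*

*Proof.* Below, $C$, $c_1$ and $c_2$ are positive constants independent of $k\ge1$. By (5), Lemma 2 and Hölder's inequality, $-e^T\dot\zeta\ge c_1k\|e\|^{1+p}$. So $\frac d{dt}\|e\|\le\bar f_1-c_1k\|e\|^p$, and $e$ is bounded uniformly in $k$. Lemma 4 applies, and after a finite time
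$$\tfrac d{dt}\tfrac12\|e\|^2\le-c_1k\|e\|^{1+p}+C\|e\|(\|v\|+\|e\|).\tag{15}$$

Let $r=\|x-x^*\|$. Inequality (6) has no negative term in $v$, so we introduce
$$Z=-\|v\|^{q-1}v^T(x-x^*).$$
This function is bounded, since $\|v\|\le\operatorname{diam}\Omega$. As $v$ is a Lipschitz function of $\theta$, we have $\|\dot v\|\le C(\|v\|+r+\|e\|)$. By Young's inequality,
$$\begin{aligned}\dot Z&\le-\|v\|^{1+q}+C\|v\|^q\|e\|+C\|v\|^{q-1}(\|v\|+r+\|e\|)r\\&\le-\tfrac12\|v\|^{1+q}+C(r^{1+q}+\|e\|^{1+q}).\end{aligned}\tag{16}$$

Let $U=V+\frac12\|e\|^2+\tau Z$ with a small constant $\tau>0$, and let $y=r+\|v\|$. Since $e$ is bounded, $\|e\|^2+\|e\|^{1+q}\le C\|e\|^{1+p}$. For large $k$, (6), (15) and (16) give
$$\dot U\le-2c_2y^{1+q}+Cy\|e\|-\tfrac12c_1k\|e\|^{1+p}\le-2c_2y^{1+q}+Ck^{-1/p}y^{1+1/p}.$$
Note that $U$ is bounded below and $y$ is bounded.

If $pq\le1$, then $\dot U\le-c_2y^{1+q}$ for large $k$, and Barbalat's lemma proves 1. If $pq>1$, Young's inequality gives $\dot U\le-c_2y^{1+q}+Ck^{-(1+q)/(pq-1)}$, and integration proves 2.

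For 3, take game (10) with $\mu(s)=\kappa s^{q-1}/8$, which has order $q$. Condition (11) holds when $k\ge4M^2/\epsilon$. Since $d=3^{q-1}\rho^q$, condition (12) holds for
$$\rho=\big[8M(2\cdot3^{q-1})^pk\big]^{-1/(pq-1)}.$$
This is at most $1/8$ for large $k$, and Lemma 8 applies. $\square$

**Theorem 3.** *For each $N\ge2$, there are a $C^\infty$ game satisfying Assumption 1, an open ball of initial profiles and a number $k_0$ with the following property. If a coupling satisfies*
$$k_0s\le h(s)\le ks^p\quad\text{on }[0,1]$$
*for some $k$ and some $p\in(0,1]$, then under Assumption 2 every solution of (4) from that ball satisfies $\inf_{t\ge0}\|x(t)-x^*\|>0$. The infimum is at least $p/(6\ln k)$ when $k$ is large in terms of $N$ and $p$.*

*Proof.* Take game (10) with $\mu(s)=\frac\kappa8\exp(-1/s)$, and let $k_0=4M^2/\epsilon$. Then (11) holds. Enlarging $k$ preserves the hypothesis, so we may assume that $k$ is large. For $\rho=p/(6\ln k)$, we have $2d\le\exp(-1/(3\rho))=k^{-2/p}$. Hence $h(2d)\le1/k\le\rho/(8M)$, and Lemma 8 applies. $\square$

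**Remark 2.** Theorem 3 covers linear couplings of slope at least $k_0$. It also covers $\alpha\tanh(s/\varepsilon)$ and $\alpha s/(|s|+\varepsilon)$ for all $\alpha\ge2k_0$ and $0<\varepsilon\le1$. It holds even on the complete graph. By Theorem 1, the sign function solves the same game with a finite gain.

### 4.6 Trackers with Internal Dynamics

Finally, we ask whether extra states allow a smooth tracker to be tuned without knowledge of the costs. Consider a time-invariant tracker for scalar signals $r_1,\dots,r_N$,
$$\dot\zeta=\mathsf A(\zeta,r),\qquad\eta_i=\mathsf C_i(\zeta,r_i).\tag{17}$$
The state $\zeta$ has any finite dimension, and $\mathsf A$ and $\mathsf C_i$ are $C^1$ and vanish at the origin. The feedthrough is local, in that $\eta_i$ depends on $r_j$, $j\ne i$, only through $\zeta$. We assume that the linearization tracks constants, that is, its transfer matrix $T(s)$ tends to $\mathbf 1\mathbf 1^T/N$ as $s\to0$. One copy of (17) for each coordinate of the aggregate replaces the last line of (4).

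**Theorem 4.** *Let $N\ge3$ and $f>0$. For every such tracker, there is a strongly monotone quadratic game with $\bar f_1\le f$ and $x^*=0$ for which the origin of the closed loop is unstable.*

*Proof.* The matrix $NT(\infty)-I$ is diagonal. Since $N\ge3$, two of its diagonal entries have a nonnegative product. Give the corresponding two players small discs around the origin, and give all other players the set $\{0\}$. Let
$$\vartheta_i=\tfrac{\mu_0}2\|x_i\|^2+\omega Nx_i^TR\sigma.$$
If the linearization of (17) has an eigenvalue with positive real part, take $\omega=0$ and $\mu_0=1$. Assume from now on that it has none.

Let $B(s)$ be the $2\times2$ principal submatrix of $NT(s)-I$ for the two players. Identify $\mathbb R^2$ with $\mathbb C$ and $R$ with $\mathrm i$. For $\mu_0=0$, a point $s$ with $\operatorname{Re}s>0$ is an eigenvalue of the linearized closed loop if $sx=-\mathrm i\omega B(s)x$ for some $x\ne0$. Such an instability persists for small $\mu_0>0$. It thus suffices to find $s$ with $\operatorname{Re}s>0$ at which $B(s)/s$ has a nonzero imaginary eigenvalue. We then choose $\omega$ so that this eigenvalue is $\mathrm i/\omega$.

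As $s\to0$, the eigenvalues of $B(s)$ tend to $\pm1$. So at a small real $s_0>0$, the real parts of the eigenvalues of $B(s_0)/s_0$ have a negative product.

There is also a point $s_1$ with $\operatorname{Re}s_1>0$ and $\det B(s_1)/s_1^2>0$. If $\det B(\infty)>0$, take $s_1$ real and large. If $\det B(\infty)=0$, then $\det B(s)/s^2\sim Cs^{-j}$ with $C\ne0$ and $j\ge3$. Its argument varies by more than $2\pi$ along a large arc $|\arg s|\le2\pi/5$, so $s_1$ can be found on that arc. At $s_1$ the two eigenvalues have a positive product, so their real parts have a nonnegative product.

Join $s_0$ to $s_1$ within the open right half-plane, avoiding the finitely many zeros of $\det B$. By continuity, some nonzero eigenvalue is imaginary at a point of this path. $\square$

## 5 Examples

The two examples below are computed in closed form.

### 5.1 Demand Response Management

In the five-user example of Liang et al. (2017), $\varphi_i(x_i)=x_i$ and the strategy intervals have lengths $10,22,26,26,28$. So $\bar f_1=\sqrt{2720}$, and the original condition requires $\alpha>4\bar f_1\approx208.6$. By Theorem 1, $\alpha=57.2$ suffices for arbitrary connected switching, $\alpha=28.6$ for rings, and $\alpha=11.7$ for the complete graph.

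### 5.2 A Two-Player Quartic Game

Let $\vartheta_i=\frac14\|x_i\|^4+2x_i^TR\sigma$ on discs of radius $10$, and let $h(s)=ks$. Identify $\mathbb R^2$ with $\mathbb C$. For $x_1=-x_2=\xi$ and $\eta_1=-\eta_2=\delta$, and with the projection inactive, (4) reads
$$\dot\xi=-|\xi|^2\xi+\mathrm i(\xi-2\delta),\qquad\dot\delta=\dot\xi-2k\delta.$$
For every $k>0$, these equations have the periodic solution $\xi=\rho\exp(\mathrm i\omega t)$, $\delta=\mathrm i\omega\xi/(2k+\mathrm i\omega)$. Here $\omega\in(0,1)$ and $\rho$ are determined by
$$\omega=\frac{4k^2-\omega^2}{4k^2+\omega^2},\qquad\rho^2=\frac{4k\omega}{4k^2+\omega^2}.$$
This orbit has $\zeta_1+\zeta_2=0$, although it does not start from $\zeta=0$. As $k\to\infty$, $\rho\sim k^{-1/2}$, which is the order in Theorem 2 for $p=1$ and $q=3$.

## 6 Conclusions

For the projected dynamics of Liang et al. (2017), a monotone coupling solves all strictly monotone games with a given speed bound exactly when its jump reaches an isoperimetric threshold. Power couplings of high gain suffice for games of order $q$ exactly when $pq\le1$, and one smooth game defeats all Hölder continuous couplings of high gain. These lower bounds do not apply to modified decision dynamics or to gains that grow with time. We have not determined the threshold for scalar aggregates.
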